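\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}
\title{On the Optimal Convergence Rate of Constrained Gradient Methods\\ without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Chen, Ma and Yang proved that the constrained gradient method (CGM) minimizes a smooth strongly convex function under smooth convex constraints with objective residual $\mathcal{O}(1/T)$ and constraint violation $\mathcal{O}(\log T/T)$. Their result needs no constraint qualification. Under the same assumptions, we give a variant whose objective residual is at most $\mathcal{O}(e^{-T/(3\sqrt{\kappa})})$ and whose violation is $o(1/T^2)$, where $\kappa$ is the condition number of the objective alone. The method solves one quadratic program per iteration, and its only parameter is the strong convexity modulus. More precisely, we bound its complexity by an explicit integral of the sensitivity of the optimal value to a relaxation of the constraints. For every concave bound on this sensitivity, we show that the resulting complexity is optimal among deterministic first-order methods, up to an absolute factor, whether or not Lagrange multipliers exist. Both results extend to Lipschitz, strongly monotone variational inequalities.
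\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C33, 90C60

\section{Introduction}

The constrained gradient method (CGM) of Muehlebach and Jordan \cite{MJ22} addresses the problem
\begin{equation}\label{eq:min}
\min_{x\in\cC} f(x),\qquad \cC:=\{x\in\R^n\mid g_i(x)\le 0,\ i\in[m]\},
\end{equation}
when projecting onto $\cC$ is expensive. Here $f$ and the $g_i$ are convex and have Lipschitz gradients. Zhang, He and Muehlebach \cite{ZHM25} carried the method over to the variational inequality (VI) of finding $x^*\in\cC$ with
\begin{equation}\label{eq:vi}
\langle F(x^*),x-x^*\rangle\ge 0,\quad\forall x\in\cC .
\end{equation}
Write $F=\nabla f$ in the case of \eqref{eq:min}. An iteration of CGM is $x^{t+1}=x^t+\eta_tv^t$, where $v^t$ is the point nearest to $-F(x^t)$ in the velocity polytope
\[
V_\alpha(x^t)=\{v\mid \alpha g_i(x^t)+\langle\nabla g_i(x^t),v\rangle\le 0\text{ for all $i$ with } g_i(x^t)>0\}.
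\]
Thus each iteration costs one quadratic program (QP). Our starting point is the following theorem of Zhou, Chen, Ma and Yang.

\medskip
\begin{mdframed}
\textbf{Results adapted from \cite[Theorem 3.1]{ZCMY25}.}
Let $f$ be $\mu$-strongly convex and $\ell_f$-smooth, let each $g_i$ be convex and $\ell_g$-smooth, and let $\cC\neq\varnothing$. Put $\kappa=\ell_f/\mu$, $\alpha=\mu$ and $\eta_t=1/(\mu(t+\kappa))$. From any starting point, CGM satisfies
\[
f(x^T)-f(x^*)\le\mathcal{O}(1/T),\qquad \max_{i\in[m]}g_i(x^T)\le\mathcal{O}(\log T/T).
\]
\end{mdframed}
\medskip

\noindent For strongly monotone VIs, the same paper obtains these rates for an averaged iterate, with the Minty gap in place of the objective residual. It also proves $x^t\to x^*$, without a rate. Yao et al.\ \cite{YJSY26} obtain violation $\mathcal{O}(1/T)$ for strongly monotone VIs on bounded feasible sets. Much faster rates are known when a Lagrange multiplier exists.

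\medskip
\begin{mdframed}
\textbf{Results adapted from \cite{ZL22}.}
Suppose, in addition, that \eqref{eq:min} has a KKT multiplier $\lambda^*$. An accelerated method with one QP per iteration reaches accuracy $\epsilon$ in $\mathcal{O}(\sqrt{L_*/\mu}\,\log(1/\epsilon))$ iterations, where $L_*$ bounds the smoothness constant of the Lagrangian for multipliers near $\lambda^*$. This order is optimal.
\end{mdframed}
\medskip

\noindent The assumptions of \cite{ZCMY25} do not provide a multiplier, as the problem $\min\{(x-1)^2\mid x^2\le0\}$ shows. Even when one exists, its norm can be arbitrarily large. The best general bounds we know that do not involve $\lambda^*$ have order $\epsilon^{-1/2}\log(1/\epsilon)$ and come from level-set methods \cite{DLL24}. Appendix~\ref{app} discusses further work and the origin of our techniques.

\paragraph{Motivation and contributions.}
We determine the complexity of \eqref{eq:min} under the assumptions of \cite{ZCMY25}. It is governed by the sensitivity function
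\[
\omega_*(s)=f(x^*)-\min\{f(x)\mid g_i(x)\le s,\ i\in[m]\},
\]
which is defined for every instance, through the integral
\begin{equation}\label{eq:J}
J_\omega(\epsilon):=\int_\epsilon^\infty\sqrt{\frac{\ell_g\,\omega(s)}{\mu s}}\;\frac{ds}{s}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item We propose a single-loop accelerated CGM that needs only $\mu$ and uses neither line searches nor restarts. Its objective residual is at most $\mathcal{O}(e^{-T/(3\sqrt\kappa)})$ on every instance, with an exponent that does not depend on the constraints. Its violation is at most $\epsilon$ after $\mathcal{O}(\sqrt\kappa\log(1/\epsilon)+J_{\omega_*}(\epsilon))$ iterations. In particular, the violation is always $o(1/T^2)$, and it decays linearly if a multiplier exists (Theorem~\ref{thm:min}).
\item For Lipschitz, strongly monotone VIs we prove the same bounds, with $\sqrt\kappa$ replaced by the condition number of $F$. They hold for the last iterate and include a rate for $\|x^T-x^*\|$ (Theorem~\ref{thm:vi}).
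\item For \emph{every} positive, bounded, nondecreasing, concave function $\omega$, we prove that the instances with $\omega_*\le\omega$ have deterministic oracle complexity
\[
\Theta\big(\sqrt\kappa\log(1/\epsilon)+J_\omega(\epsilon)\big)\qquad(\kappa\ge2,\ \epsilon\to0),
\]
with absolute constants, and likewise for VIs (Theorems~\ref{thm:lower} and~\ref{thm:optimal}). Our method does not know $\omega$, so it is optimal on all these classes at once.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes the accuracy measures and records two lemmas. Sections~\ref{sec:min} and~\ref{sec:vi} treat optimization and VIs. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
The norm is Euclidean, $[m]=\{1,\dots,m\}$, $[a]_+=\max\{a,0\}$, and $\Proj_P$ is the projection onto a closed convex set $P$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Throughout, $\cC\ne\varnothing$, the $g_i$ are convex and $\ell_g$-smooth, and $F$ is continuous and $\mu$-strongly monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. Hence the solution $x^*$ exists and is unique. We use the polyhedron
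\[
P(y):=\{w\mid g_i(y)+\langle\nabla g_i(y),w-y\rangle\le0,\ i\in[m]\}.
\]
It equals $y+\alpha^{-1}V_\alpha(y)$ when all constraints are kept in the velocity polytope; see Remark~\ref{rem:sparse} for a version that keeps fewer. By convexity, $\cC\subseteq P(y)$ for all $y$. A KKT multiplier is a vector $\lambda^*\in\R^m_+$ with $F(x^*)+\sum_i\lambda_i^*\nabla g_i(x^*)=0$ and $\lambda_i^*g_i(x^*)=0$ for all $i$.

\paragraph{Optimality measures.}
The constraint violation is $h(x):=\max_{i\in[m]}[g_i(x)]_+$. To treat the two problems together, put
\[
\Gamma(x,u):=\begin{cases}f(x)-f(u)&\text{for \eqref{eq:min}},\\ \langle F(u),x-u\rangle+\frac\mu2\|x-u\|^2&\text{for \eqref{eq:vi}},\end{cases}
\qquad \cR(x):=\sup_{u\in\cC}\Gamma(x,u).
\]
For \eqref{eq:min}, $\cR(x)=f(x)-f(x^*)$. For \eqref{eq:vi}, $\cR$ is the gap function of Nesterov and Scrimali \cite{NS11}. In both cases $\Gamma(\cdot,u)$ is $\mu$-strongly convex, and
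\begin{equation}\label{eq:sandwich}
\langle F(u),x-u\rangle+\tfrac\mu2\|x-u\|^2\le\Gamma(x,u)\le\langle F(x),x-u\rangle-\tfrac\mu2\|x-u\|^2 .
\end{equation}
So $\cR$ dominates the Minty gap $\mathcal{G}(x):=\sup_{u\in\cC}\langle F(u),x-u\rangle$ used in \cite{ZHM25,ZCMY25}. As in those papers, these measures can be negative at infeasible points.

\begin{definition}[Sensitivity function]
For $s\ge0$, let $\omega_*(s):=\max\{-\Gamma(x,x^*)\mid h(x)\le s\}$. Let $\Delta:=\max_{x\in\R^n}\{-\Gamma(x,x^*)\}$.
\end{definition}

Both maxima are attained, by strong convexity. For \eqref{eq:min}, this is the function $\omega_*$ of the introduction, and $\Delta=f(x^*)-\min_{\R^n}f$. For \eqref{eq:vi}, $\Delta=\|F(x^*)\|^2/(2\mu)$.

\paragraph{Useful lemmas.}
The first lemma is the usual estimate behind accelerated methods.

\begin{lemma}\label{lem:lin}
Let $\theta\in[0,1]$, $y=(1-\theta)x+\theta z$ and $\hat x=(1-\theta)x+\theta w$. Every convex $\ell$-smooth function $\phi$ satisfies
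\[
\phi(\hat x)\le(1-\theta)\phi(x)+\theta\big(\phi(y)+\langle\nabla\phi(y),w-y\rangle\big)+\tfrac\ell2\theta^2\|w-z\|^2 .
\]
In particular, if $w\in P(y)$, then $h(\hat x)\le(1-\theta)h(x)+\frac{\ell_g}{2}\theta^2\|w-z\|^2$.
\end{lemma}
\begin{proof}
Let $l$ be the linearization of $\phi$ at $y$. Smoothness gives $\phi(\hat x)\le l(\hat x)+\frac\ell2\|\hat x-y\|^2$. Now use $\hat x-y=\theta(w-z)$, $l(\hat x)=(1-\theta)l(x)+\theta l(w)$ and $l(x)\le\phi(x)$. For the last claim take $\phi=g_i$.
\end{proof}

\begin{lemma}\label{lem:omega}
\begin{enumerate}[label=(\alph*)]
\item The function $\omega_*$ is concave and nondecreasing, $0\le\omega_*\le\Delta$, and $\omega_*(s)\to0$ as $s\downarrow0$.
\item For all $x$, we have $\frac\mu4\|x-x^*\|^2\le\Gamma(x,x^*)+2\omega_*(h(x))$.
\item If $\lambda^*$ is a KKT multiplier, then $\frac\mu2\|x-x^*\|^2\le\Gamma(x,x^*)+\|\lambda^*\|_1h(x)$ for all $x$. Hence $\omega_*(s)\le\|\lambda^*\|_1s$.
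\end{enumerate}
\end{lemma}
\begin{proof}
(a) Monotonicity and the bounds are immediate. Concavity follows from the convexity of $h$ and $\Gamma(\cdot,x^*)$. The maximizers defining $\omega_*(s)$ lie in the compact set $\{x\mid\Gamma(x,x^*)\le0\}$, and their cluster points as $s\downarrow0$ belong to $\cC$. Since $\Gamma(\cdot,x^*)\ge0$ on $\cC$, the limit is $0$.

(b) The midpoint $\bar x=(x+x^*)/2$ has $h(\bar x)\le h(x)$. Therefore
\[
-\omega_*(h(x))\le\Gamma(\bar x,x^*)\le\tfrac12\Gamma(x,x^*)-\tfrac\mu8\|x-x^*\|^2.
\]

(c) Convexity and complementarity give $\langle F(x^*),x-x^*\rangle\ge-\sum_i\lambda_i^*g_i(x)\ge-\|\lambda^*\|_1h(x)$. Apply \eqref{eq:sandwich}.
\end{proof}

We will also use that a nonnegative concave function $\omega$ on $(0,\infty)$ is continuous and that $\omega(s)/s$ is nonincreasing.

\section{Accelerated CGM for Strongly Convex Optimization}\label{sec:min}

The hypotheses of this section are those of \cite[Theorem 3.1]{ZCMY25}.

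\begin{assumption}\label{ass:min}
The objective $f$ is $\mu$-strongly convex and $\ell_f$-smooth, each $g_i$ is convex and $\ell_g$-smooth with $\ell_g>0$, and $\cC\neq\varnothing$. In this setting we put $\kappa:=\ell_f/\mu$ and $K:=\kappa$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Accelerated CGM for Strongly Convex Minimization (ACGM-Min)}\label{alg:min}
\begin{algorithmic}[1]
\State Given $x^0\in\R^n$ and $\mu$, set $x^1=z^1=\Proj_{P(x^0)}\big(x^0-\nabla f(x^0)/\mu\big)$.
\State Set $D=\|x^1-x^0\|$ and $H_1=E_1=D^2$. If $D=0$, stop and return $x^1$.
\For{$t=1,2,\dots$}
\State Set $\theta_t=\frac13\sqrt{H_t/E_t}$ and $y^t=(1-\theta_t)x^t+\theta_tz^t$.
\State Solve the QP $w^t=\Proj_{P(y^t)}\big((1-\theta_t)z^t+\theta_t(y^t-\nabla f(y^t)/\mu)\big)$, and set $\hat z^t=w^t$.
\State With $d_t=\|w^t-z^t\|^2$, form the trial values
\[
\hat x^t=(1-\theta_t)x^t+\theta_tw^t,\qquad \hat H_t=(1-\theta_t)H_t+\theta_t^2d_t,\qquad \hat E_t=(1-\theta_t)(E_t+d_t).
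\]
\State With $\beta_t=\min\{1,3E_t/d_t\}$ (and $\beta_t=1$ if $d_t=0$), update
\[
(x^{t+1},z^{t+1},H_{t+1},E_{t+1})=(1-\beta_t)(x^t,z^t,H_t,E_t)+\beta_t(\hat x^t,\hat z^t,\hat H_t,\hat E_t).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line 5 is an accelerated step with linearized constraints, of the kind used in \cite{ZL22}. What is new is the choice of $\theta_t$ and $\beta_t$. The scalar $H_t$ accumulates linearization errors, while $E_t$ accumulates the negative terms in the descent inequality. If $E_t$ is much larger than $H_t$, then $f(x^t)$ lies well below $f(x^*)$ although $x^t$ is nearly feasible. This can only happen on a sensitive instance, and it is the only situation in which $\theta_t$ becomes small. The damping factor $\beta_t$ handles an unexpectedly long step without solving another QP.
\end{remark}

Since projections are nonexpansive and $x^*\in P(x^0)$, the length of the first step satisfies
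\begin{equation}\label{eq:D}
D\le\|F(x^0)\|/\mu+\|x^0-x^*\|.
\end{equation}
The analysis rests on two lemmas.

\begin{lemma}[Bounding the Errors via $H_t$ and $E_t$]\label{lem:cert}
Under Assumption~\ref{ass:min}, Algorithm~\ref{alg:min} satisfies, for all $t\ge1$ and $u\in\cC$,
\begin{equation}\label{eq:cert}
\frac2\mu\Gamma(x^t,u)+\|z^t-u\|^2\le KH_t-E_t,\qquad h(x^t)\le\frac{\ell_g}{2}H_t .
\end{equation}
\end{lemma}
\begin{proof}
Consider lines 5--6 with any $\theta\in(0,1]$ and $y=(1-\theta)x+\theta z$, and drop the index $t$. (Lemma~\ref{lem:pot}, whose proof does not use the present lemma, shows that $0<\theta_t\le1/3$.) Let $l$ be the linearization of $f$ at $y$. The point $w$ minimizes over $P(y)$ the $\mu$-strongly convex function
\[
\psi(v)=\theta\Big(l(v)+\frac\mu2\|v-y\|^2\Big)+(1-\theta)\frac\mu2\|v-z\|^2 .
\]
As $u\in P(y)$ and $f$ is $\mu$-strongly convex,
\[
\psi(w)+\frac\mu2\|w-u\|^2\le\psi(u)\le\theta f(u)+(1-\theta)\frac\mu2\|z-u\|^2 .
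\]
Lemma~\ref{lem:lin} gives $f(\hat x)\le(1-\theta)f(x)+\theta l(w)+\frac{\ell_f}{2}\theta^2d$. Adding the two inequalities and multiplying by $2/\mu$, we obtain
\begin{equation}\label{eq:onestep}
\frac2\mu\Gamma(\hat x,u)+\|\hat z-u\|^2\le(1-\theta)\Big(\frac2\mu\Gamma(x,u)+\|z-u\|^2-d\Big)+K\theta^2d-\theta\|w-y\|^2 .
\end{equation}
Lemma~\ref{lem:lin} also gives
\begin{equation}\label{eq:onestep-h}
h(\hat x)\le(1-\theta)h(x)+\frac{\ell_g}2\theta^2d .
\end{equation}
Line 1 is the case $\theta=1$, $x=y=z=x^0$. There the two right-hand sides are $(K-1)D^2$ and $\ell_gD^2/2$, which proves \eqref{eq:cert} for $t=1$.

Suppose that $(x^t,z^t,H_t,E_t)$ satisfies \eqref{eq:cert}. Because
\[
(1-\theta_t)(KH_t-E_t-d_t)+K\theta_t^2d_t=K\hat H_t-\hat E_t,
\]
\eqref{eq:onestep} and \eqref{eq:onestep-h} show that $(\hat x^t,\hat z^t,\hat H_t,\hat E_t)$ satisfies it too. The quadruples satisfying \eqref{eq:cert} form a convex set, so line 7 preserves \eqref{eq:cert}.
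\end{proof}

If $D=0$, then \eqref{eq:cert} with $t=1$ gives $x^1\in\cC$ and $\Gamma(x^1,x^*)\le0$, so $x^1=x^*$. From now on let $D>0$.

\begin{lemma}[Decay of a Potential]\label{lem:pot}
For any sequence $d_t\ge0$, the numbers $H_t,E_t$ are positive and $1/3=\theta_1\ge\theta_2\ge\cdots>0$. The potential $\Psi_t:=H_t^2/E_t$ satisfies $\Psi_1=D^2$ and
\[
\Psi_{t+1}\le(1-\theta_t)\Psi_t,\quad\forall t\ge1.
\]
\end{lemma}
\begin{proof}
Assume inductively that $H_t,E_t>0$ and $\theta_t\le1/3$. Put $c=1-\beta_t\theta_t\in[1-\theta_t,1]$ and $\delta=\beta_td_t/E_t\in[0,3]$. Since $\theta_t^2=H_t/(9E_t)$,
\[
H_{t+1}=(c+\delta/9)H_t,\qquad E_{t+1}=\big(c+(1-\theta_t)\delta\big)E_t .
\]
Both are positive, and $\theta_{t+1}\le\theta_t$ because $1/9\le1-\theta_t$. If $\beta_t=1$, then $c=1-\theta_t\ge2/3$, and
\[
\frac{\Psi_{t+1}}{\Psi_t}=\frac{(c+\delta/9)^2}{c(1+\delta)}\le c\,\frac{(1+\delta/6)^2}{1+\delta}\le c=1-\theta_t .
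\]
If $\beta_t<1$, then $\delta=3$, and
\[
\frac{\Psi_{t+1}}{\Psi_t}\le\frac{(4/3)^2}{4(1-\theta_t)}\le\frac23\le1-\theta_t .\qedhere
\]
\end{proof}

We can now state the main result. Let
\[
C_0:=\frac{\ell_g}{2}\Big(KD^2+D\sqrt{2\Delta/\mu}\Big).
\]

\begin{theorem}[Convergence Rates]\label{thm:min}
Under Assumption~\ref{ass:min}, Algorithm~\ref{alg:min} has the following properties for every $x^0\in\R^n$ and every integer $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Objective residual and gap:}
\[
\mathcal{G}(x^{T+1})\le\cR(x^{T+1})\le\frac{\mu K^2D^2}{8}\exp\Big(-\frac{T}{3\sqrt K}\Big).
\]
\item \emph{Feasibility:} for every $\epsilon>0$, we have $h(x^{T+1})\le\epsilon$ whenever
\begin{equation}\label{eq:T}
T\ge6\sqrt K\,\big[\log(C_0/\epsilon)\big]_++6J_{\omega_*}(\epsilon).
\end{equation}
Consequently,
\begin{equation}\label{eq:worst}
h(x^{T+1})\le\max\Big\{C_0\,e^{-T/(12\sqrt K)},\ \frac{576\,\ell_g\Delta}{\mu T^2}\Big\},\qquad\text{and}\qquad h(x^T)=o(1/T^2).
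\end{equation}
\item \emph{Iterates:} whenever \eqref{eq:T} holds, $\|x^{T+1}-x^*\|^2\le4K\epsilon/\ell_g+8\omega_*(\epsilon)/\mu$.
\item \emph{With a multiplier:} if a KKT multiplier $\lambda^*$ exists and $K_*:=K+\ell_g\|\lambda^*\|_1/\mu$, then
\[
h(x^{T+1})\le\frac{\ell_g}{2}K_*D^2e^{-T/(3\sqrt{K_*})},\qquad\|x^{T+1}-x^*\|^2\le K_*^2D^2e^{-T/(3\sqrt{K_*})}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:cert}, $\cR(x^{T+1})\le\frac\mu2(KH_{T+1}-E_{T+1})$. If $KH_{T+1}\le E_{T+1}$, there is nothing more to prove. Otherwise $\theta_t\ge\theta_{T+1}>1/(3\sqrt K)$ for all $t\le T$, and Lemma~\ref{lem:pot} gives $\Psi_{T+1}\le D^2e^{-T/(3\sqrt K)}$. The claim follows from the inequality $KH-E\le K^2H^2/(4E)$, valid for $E>0$.

(ii) For $r>0$ define
\[
W(r):=Kr+\frac2\mu\,\omega_*\Big(\frac{\ell_gr}{2}\Big),\qquad\rho(r):=\frac{W(r)}r .
\]
By Lemma~\ref{lem:omega}(a), $W$ is continuous and increasing, $\rho$ is nonincreasing, and $\rho\ge K$. Hence $\varphi(r):=r^2/W(r)=r/\rho(r)$ is an increasing bijection of $(0,\infty)$. Taking $u=x^*$ in \eqref{eq:cert} and using $-\Gamma(x^t,x^*)\le\omega_*(h(x^t))$, we get
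\begin{equation}\label{eq:EW}
E_t\le W(H_t),
\end{equation}
that is, $\varphi(H_t)\le\Psi_t$. Put $A_t:=\varphi^{-1}(\Psi_t)$. Then $H_t\le A_t$, and
\[
9\theta_t^2=\frac{\Psi_t}{H_t}\ge\frac{\Psi_t}{A_t}=\frac1{\rho(A_t)} .
\]
By Lemma~\ref{lem:pot}, $A_{t+1}<A_t$, and therefore
\[
A_{t+1}^2=\Psi_{t+1}W(A_{t+1})\le e^{-\theta_t}\Psi_tW(A_t)=e^{-\theta_t}A_t^2 .
\]
Since $\rho$ is nonincreasing, the last two displays imply
\[
\int_{A_{t+1}}^{A_t}\sqrt{\rho(r)}\,\frac{dr}r\ \ge\ \sqrt{\rho(A_t)}\,\log\frac{A_t}{A_{t+1}}\ \ge\ \sqrt{\rho(A_t)}\,\frac{\theta_t}2\ \ge\ \frac16 .
\]
Also, $A_1^2=D^2W(A_1)\le D^2(KA_1+2\Delta/\mu)$, which gives $A_1\le2C_0/\ell_g$.

Suppose that $A_{T+1}>2\epsilon/\ell_g$. Then $C_0>\epsilon$. Summing over $t=1,\dots,T$ and substituting $s=\ell_gr/2$ yields
\[
\frac T6<\int_\epsilon^{C_0}\sqrt{K+\frac{\ell_g\omega_*(s)}{\mu s}}\;\frac{ds}s\le\sqrt K\log\frac{C_0}\epsilon+J_{\omega_*}(\epsilon).
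\]
Thus \eqref{eq:T} forces $H_{T+1}\le A_{T+1}\le2\epsilon/\ell_g$, and \eqref{eq:cert} gives $h(x^{T+1})\le\epsilon$.

To prove \eqref{eq:worst}, write
\[
\sqrt\epsilon\,J_{\omega_*}(\epsilon)=\sqrt{\ell_g/\mu}\int_1^\infty\sqrt{\omega_*(\epsilon\tau)}\,\tau^{-3/2}\,d\tau\le2\sqrt{\ell_g\Delta/\mu}.
\]
If $\epsilon$ is the maximum in \eqref{eq:worst}, each term on the right of \eqref{eq:T} is at most $T/2$, which proves the explicit bound. Moreover, the last integral tends to $0$ as $\epsilon\downarrow0$, by Lemma~\ref{lem:omega}(a) and dominated convergence. So for each fixed $c>0$, the choice $\epsilon=c/T^2$ satisfies \eqref{eq:T} for all large $T$. This proves $h(x^T)=o(1/T^2)$.

(iii) By \eqref{eq:cert} and the proof of (ii), $\Gamma(x^{T+1},x^*)\le\frac\mu2KH_{T+1}\le\mu K\epsilon/\ell_g$. Apply Lemma~\ref{lem:omega}(b).

(iv) Lemma~\ref{lem:omega}(c) and \eqref{eq:EW} give $E_t\le K_*H_t$, so $\theta_t\ge1/(3\sqrt{K_*})$ for all $t$. Hence
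\[
H_{T+1}=\Psi_{T+1}\frac{E_{T+1}}{H_{T+1}}\le K_*D^2e^{-T/(3\sqrt{K_*})}.
\]
Now \eqref{eq:cert} bounds $h(x^{T+1})$. Together with Lemma~\ref{lem:omega}(c), it also gives $\|x^{T+1}-x^*\|^2\le K_*H_{T+1}$.
\end{proof}

\begin{remark}[Intermediate rates]
Part (ii) covers all the regimes between \eqref{eq:worst} and (iv). If $\omega_*(s)=\mathcal{O}(s^a)$ as $s\downarrow0$, with $0<a<1$, the violation is $\mathcal{O}(T^{-2/(1-a)})$. If $\omega_*(s)=\mathcal{O}(s\log^a(1/s))$ with $a>0$, it is $\exp(-\Omega(T^{2/(2+a)}))$. Each such bound also controls the objective from below, since $f(x)-f(x^*)\ge-\omega_*(h(x))$.
\end{remark}

\begin{remark}[Using only constraints that have been violated]\label{rem:sparse}
CGM linearizes only the currently violated constraints, whereas $P(y)$ involves all of them. Our proofs use just two facts about the polyhedron: it contains $\cC$, and \eqref{eq:onestep-h} holds. Both remain true if it is built from a working set $\mathcal{W}\subseteq[m]$ such that $g_i(\hat x^t)\le0$ for all $i\notin\mathcal{W}$, where $\hat x^0:=x^1$. One may therefore start with $\mathcal{W}=\varnothing$. Whenever the trial point violates constraints outside $\mathcal{W}$, add them and solve the QP again. Then only constraints that have been violated at some trial point are differentiated, and at most $m$ additional QPs are solved in the entire run.
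\end{remark}

\section{Accelerated CGM for Strongly Monotone VIs}\label{sec:vi}

For \eqref{eq:vi} we work in the Lipschitz case of \cite[Assumption 2]{ZCMY25}, which is the case $B=0$ there.

\begin{assumption}\label{ass:vi}
The operator $F$ is $\mu$-strongly monotone and $\ell_F$-Lipschitz on $\R^n$, each $g_i$ is convex and $\ell_g$-smooth with $\ell_g>0$, and $\cC\ne\varnothing$. In this setting we put $\kappa:=\ell_F/\mu$ and $K:=\kappa^2$.
\end{assumption}

Let $G(x):=F(x)/\mu-x$. Expanding the square and using Assumption~\ref{ass:vi} gives
\begin{equation}\label{eq:G}
\|G(w)-G(z)\|^2\le(K-1)\|w-z\|^2 .
\end{equation}
We replace the gradient step by a forward-backward-forward step in the manner of Tseng \cite{T00}. Each iteration evaluates $F$ twice and still solves one QP.

\begin{algorithm}[ht]
\caption{Accelerated CGM for Strongly Monotone VI (ACGM-VI)}\label{alg:vi}
\begin{algorithmic}
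\State Run Algorithm~\ref{alg:min} with line 1 replaced by
\[
x^1=\Proj_{P(x^0)}\big(x^0-F(x^0)/\mu\big),\qquad z^1=x^1-\big(G(x^1)-G(x^0)\big),
\]
\State and with line 5 replaced by
\[
w^t=\Proj_{P(y^t)}\big(z^t-\theta_tF(z^t)/\mu\big),\qquad\hat z^t=w^t-\theta_t\big(G(w^t)-G(z^t)\big).
\]
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Bounding the Errors via $H_t$ and $E_t$]\label{lem:cert-vi}
Under Assumption~\ref{ass:vi}, Algorithm~\ref{alg:vi} satisfies \eqref{eq:cert} for all $t\ge1$ and $u\in\cC$.
\end{lemma}
\begin{proof}
Drop the index $t$, let $\theta\in(0,1]$, and put $\zeta=\theta(G(w)-G(z))$, so that $\hat z=w-\zeta$. Then
\[
z-\frac\theta\mu F(z)-w=(1-\theta)(z-w)+\zeta-\frac\theta\mu F(w).
\]
Since $w$ is a projection onto $P(y)$ and $u\in P(y)$, this vector has a nonnegative inner product with $w-u$. Hence
\begin{align*}
\frac{2\theta}\mu\langle F(w),w-u\rangle&\le2(1-\theta)\langle z-w,w-u\rangle+2\langle\zeta,w-u\rangle\\
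&=(1-\theta)\big(\|z-u\|^2-d\big)+\theta\|w-u\|^2+\|\zeta\|^2-\|\hat z-u\|^2 .
\end{align*}
By the right inequality in \eqref{eq:sandwich} and by \eqref{eq:G},
\[
\frac{2\theta}\mu\Gamma(w,u)+\|\hat z-u\|^2\le(1-\theta)\big(\|z-u\|^2-d\big)+(K-1)\theta^2d .
\]
The convexity of $\Gamma(\cdot,u)$ now gives
\[
\frac2\mu\Gamma(\hat x,u)+\|\hat z-u\|^2\le(1-\theta)\Big(\frac2\mu\Gamma(x,u)+\|z-u\|^2-d\Big)+(K-1)\theta^2d .
\]
Inequality \eqref{eq:onestep-h} holds because $w\in P(y)$. Taking $\theta=1$ and $x=y=z=x^0$ proves \eqref{eq:cert} for $t=1$. The induction step of Lemma~\ref{lem:cert} applies with the last display in place of \eqref{eq:onestep}.
\end{proof}

\begin{theorem}[Convergence Rates]\label{thm:vi}
Under Assumption~\ref{ass:vi}, Algorithm~\ref{alg:vi} satisfies statements (i)--(iv) of Theorem~\ref{thm:min} with $K=\kappa^2$. In particular,
\[
\mathcal{G}(x^{T+1})\le\frac{\mu\kappa^4D^2}{8}\,e^{-T/(3\kappa)},\qquad h(x^T)=o(1/T^2).
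\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:min} uses only \eqref{eq:cert} and Lemmas~\ref{lem:omega} and~\ref{lem:pot}. Lemma~\ref{lem:cert-vi} supplies \eqref{eq:cert}, Lemma~\ref{lem:omega} covers both problems, and the recursion for $(H_t,E_t)$ is unchanged.
\end{proof}

The bound \eqref{eq:D}, the treatment of $D=0$ and Remark~\ref{rem:sparse} also apply to Algorithm~\ref{alg:vi}.

\section{Matching Lower Bounds}\label{sec:lower}

A \emph{query} at $x$ returns $F(x)$, all $g_i(x)$ and $\nabla g_i(x)$, and, for \eqref{eq:min}, also $f(x)$. A deterministic method chooses its queries and its output as arbitrary functions of the previous answers. It may know $n$, $m$ and all parameters of the following class.

\begin{definition}[Problem class]
Let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing with $\bar\omega:=\sup\omega<\infty$, and let $R\ge\sqrt{\bar\omega/\mu}$. Fix $\mu$, $\kappa$, $\ell_g$ and one of Assumptions~\ref{ass:min} and~\ref{ass:vi}. The class $\mathcal{P}(\omega,R)$ consists of all instances, with any $n$ and $m$, that satisfy this assumption together with
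\[
\omega_*(s)\le\omega(s)\ \text{ for all }s>0,\qquad\|F(0)\|/\mu+\|x^*\|\le R .
\]
\end{definition}

Our instances live in $\R^{2k}$ and depend on orthonormal vectors $b_1,\dots,b_k$. In this section $x_j$ denotes $\langle b_j,x\rangle$. We call such a family of instances a \emph{chain} if, for each $j\in[k]$, the answer to a query $x$ with $x_j=\dots=x_k=0$ is determined by $x$ and $b_1,\dots,b_j$. The next lemma is the classical resisting-oracle argument \cite{NY83}.

\begin{lemma}[Resisting Oracle]\label{lem:resist}
Given a chain and a deterministic method that makes fewer than $k$ queries, one can choose $b_1,\dots,b_k$ so that the output $x$ has $x_k=0$.
\end{lemma}
\begin{proof}
We may assume that exactly $k-1$ queries are made, and we regard the output as the $k$-th query. When the $j$-th query arrives, choose a unit vector $b_j$ orthogonal to $b_1,\dots,b_{j-1}$ and to the first $j$ queries. This is possible in $\R^{2k}$. The $j$-th query is then orthogonal to $b_j$ and to all vectors chosen later. So its answer is already determined, and it is correct for the final instance.
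\end{proof}

The classical quadratic chain has a single decay rate. To reproduce a prescribed sensitivity function at all scales, we let the rate vary along the chain and use nested constraints. Let $0<r_1\le\dots\le r_k$ and $M_0>0$. For $j\in[k]$ put
\[
q_j=\frac{r_j}{1+r_j},\qquad M_j=q_j^2M_{j-1},\qquad\pi_j=r_j(1+r_j),\qquad\Lambda_j=\frac{4\mu\pi_j}{\ell_g},
\]
and let $\pi_0=\Lambda_0=0$. With $\xi_0=\sqrt{M_0}$ and $\xi_j=\sqrt{r_j}\,x_j$, define
\[
Q_i(x)=\sum_{j=i}^k\frac{(\xi_j-\xi_{j-1})^2}{r_j}+\frac{\xi_k^2}{\pi_k},\qquad
\cL_l(x)=\|x\|^2+\sum_{i=1}^l(\pi_i-\pi_{i-1})Q_i(x),\qquad
u=\sum_{j=1}^k\sqrt{\frac{M_j}{r_j}}\;b_j .
\]
The hard instance is
\begin{equation}\label{eq:hard}
f(x)=\frac\mu2\|x\|^2,\qquad g_i(x)=\frac{\ell_g}8\big(Q_i(x)-Q_i(u)\big)\quad\text{for each $i\in[k]$ with }\pi_i>\pi_{i-1}.
\end{equation}

\begin{lemma}[A Chain with Variable Rates]\label{lem:chain}
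Each $Q_i$ is convex and $8$-smooth, $\|u\|^2\le M_0$, and
\begin{equation}\label{eq:Lk}
\cL_k(x)-\cL_k(u)\ge2\big(\xi_k-\sqrt{M_k}\big)^2,\quad\forall x .
\end{equation}
The family \eqref{eq:hard} is a chain with solution $x^*=u$, and for all $x$,
\begin{align}
f(x)-f(u)+\Lambda_kh(x)&\ge\mu\big(\xi_k-\sqrt{M_k}\big)^2,\label{eq:full}\\
f(x)-f(u)+\Lambda_lh(x)&\ge-\mu M_l,\qquad l=0,\dots,k.\label{eq:trunc}
\end{align}
\end{lemma}
\begin{proof}
The homogeneous quadratic part of $Q_i$ is nonnegative and at most
\[
x_1^2+\sum_{j=2}^k\Big(x_j-\sqrt{r_{j-1}/r_j}\;x_{j-1}\Big)^2+x_k^2\le4\|x\|^2,
\]
because $r_{j-1}\le r_j$. So $Q_i$ is convex and $8$-smooth, and $g_i$ is $\ell_g$-smooth. If $x_j=\dots=x_k=0$, the partial derivatives of $Q_i$ in $x_{j+1},\dots,x_k$ vanish. The numbers $Q_i(u)$ do not depend on $b_1,\dots,b_k$. Hence \eqref{eq:hard} is a chain.

For $0\le l\le k$ put $U_l(x)=\sum_{j=1}^l\big(\xi_j^2/r_j+(1+r_j)(\xi_j-\xi_{j-1})^2\big)$. Exchanging the order of summation in $\cL_l$ and discarding nonnegative terms, we find
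\begin{equation}\label{eq:LU}
\cL_l(x)\ge U_l(x),\qquad\cL_k(x)\ge U_k(x)+\xi_k^2,
\end{equation}
and the second relation is an equality at $x=u$. Next, we have the identity
\[
\frac{\xi_j^2}{r_j}+(1+r_j)(\xi_j-\xi_{j-1})^2+\xi_j^2-\xi_{j-1}^2=\frac{\big((1+r_j)\xi_j-r_j\xi_{j-1}\big)^2}{r_j}.
\]
Let $e_j=\xi_j-\sqrt{M_j}$, so that $e_0=0$. Since $(1+r_j)\sqrt{M_j}=r_j\sqrt{M_{j-1}}$, the right-hand side equals
\[
\frac{\big(e_j+r_j(e_j-e_{j-1})\big)^2}{r_j}\ge4e_j(e_j-e_{j-1})\ge2(e_j^2-e_{j-1}^2).
\]
Summing over $j\le l$ gives
\begin{equation}\label{eq:U}
U_l(x)+\xi_l^2\ge M_0+2\big(\xi_l-\sqrt{M_l}\big)^2,
\end{equation}
with equality at $x=u$, where all $e_j$ vanish. Therefore $\|u\|^2\le\cL_l(u)\le\cL_k(u)=M_0$, and \eqref{eq:Lk} follows. From \eqref{eq:LU} and \eqref{eq:U} we also get
\begin{equation}\label{eq:Ll}
\cL_l(x)-\cL_l(u)\ge2\big(\xi_l-\sqrt{M_l}\big)^2-\xi_l^2=\big(\xi_l-2\sqrt{M_l}\big)^2-2M_l\ge-2M_l .
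\end{equation}
Finally, summing over the constraints of \eqref{eq:hard} with index at most $l$,
\[
\frac\mu2\big(\cL_l(x)-\cL_l(u)\big)=f(x)-f(u)+\sum_{i\le l}(\Lambda_i-\Lambda_{i-1})g_i(x)\le f(x)-f(u)+\Lambda_lh(x).
\]
So \eqref{eq:Lk} and \eqref{eq:Ll} imply \eqref{eq:full} and \eqref{eq:trunc}. The point $u$ is feasible, and \eqref{eq:full} shows that it is optimal.
\end{proof}

For $F(x)=\mu x$ and $f(x)=\frac\mu2\|x\|^2$, the two definitions of $\Gamma$ coincide. The next theorem therefore applies to both \eqref{eq:min} and \eqref{eq:vi}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\epsilon>0$, and consider a deterministic method that makes at most $N$ queries, where
\[
N<\frac{J_\omega(\epsilon)}{40}-\log_4\frac{\bar\omega}{\omega(\epsilon)}-1 .
\]
There is an instance in $\mathcal{P}(\omega,R)$ with $F(x)=\mu x$ and at most $1+\log_4(\bar\omega/\omega(\epsilon))$ convex quadratic constraints on which the output $x$ satisfies
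\[
h(x)>\epsilon\qquad\text{or}\qquad\cR(x)\ge\omega(\epsilon)/10 .
\]
\end{theorem}
\begin{proof}
\emph{Scales.} Let $p\ge0$ be the largest integer such that $4^p\omega(\epsilon)$ is a value of $\omega$. Then $p\le\log_4(\bar\omega/\omega(\epsilon))$. By continuity, there are points $\epsilon=s_0<\dots<s_p$ with $\omega(s_i)=4^i\omega(\epsilon)$. Setting $s_{p+1}=\infty$, we have $\omega\le4\omega(s_i)$ on $[s_i,s_{i+1})$ for $0\le i\le p$. The numbers $\chi_i=\sqrt{\ell_g\omega(s_i)/(\mu s_i)}$ are nonincreasing in $i$, and
\[
J_\omega(\epsilon)\le\sum_{i=0}^p\int_{s_i}^\infty\sqrt{\frac{4\ell_g\omega(s_i)}{\mu s^3}}\,ds=4\sum_{i=0}^p\chi_i .
\]
Put $k_i=\lfloor\chi_i/10\rfloor$ and $k=\sum_{i=0}^pk_i$. Then $k\ge J_\omega(\epsilon)/40-p-1>N$. Let $p'$ be the largest index with $k_{p'}\ge1$.

\emph{The instance.} Split $1,\dots,k$ into consecutive blocks labeled $p',p'-1,\dots,0$, where block $i$ has length $k_i$. On block $i$ set $q_j=2^{-1/k_i}$ and $r_j=q_j/(1-q_j)$. The $r_j$ are nondecreasing and constant on blocks, so \eqref{eq:hard} has at most $p+1$ constraints. Choose $M_0$ by $\mu M_0=\frac45\omega(s_{p'})$. Each block divides $M_j$ by $4$. On block $i$ we have
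\[
\pi_j=\big(q_j^{-1/2}-q_j^{1/2}\big)^{-2}\le(\log q_j)^{-2}=\frac{k_i^2}{\log^22}\le\frac{\chi_i^2}{40}.
\]
Hence the last index $l$ of block $i$ satisfies
\begin{equation}\label{eq:ends}
\mu M_l=\frac{\omega(s_i)}5,\qquad\Lambda_l\le\frac{\omega(s_i)}{10\,s_i}.
\end{equation}

\emph{Membership in the class.} We have $F(0)=0$ and $\|x^*\|^2\le M_0\le\bar\omega/\mu\le R^2$. By \eqref{eq:full} and \eqref{eq:trunc}, $\omega_*(s)\le\Lambda_ks$ and $\omega_*(s)\le\mu M_l+\Lambda_ls$ for each $l$. We use \eqref{eq:ends} and the monotonicity of $\omega(s)$ and $\omega(s)/s$ in three cases.
\begin{enumerate}[label=(\alph*)]
\item If $0<s\le s_0$, then $\omega_*(s)\le\Lambda_ks\le\omega(s)/10$.
\item If $s_{i-1}\le s\le s_i$ with $1\le i\le p'$, take $l$ at the end of block $i$. Then $\omega_*(s)\le\frac45\omega(s_{i-1})+\frac1{10}\omega(s)\le\omega(s)$.
\item If $s\ge s_{p'}$, take $l=0$. Then $\omega_*(s)\le\mu M_0\le\omega(s)$.
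\end{enumerate}
So the instance belongs to $\mathcal{P}(\omega,R)$ for every choice of $b_1,\dots,b_k$.

\emph{The output.} By Lemma~\ref{lem:resist}, for some such choice the output has $\xi_k=0$. If $h(x)\le\epsilon$, then \eqref{eq:full} and \eqref{eq:ends} with $i=0$ give
\[
\cR(x)=f(x)-f(u)\ge\mu M_k-\Lambda_k\epsilon\ge\omega(\epsilon)/10 .\qedhere
\]
\end{proof}

For constant $\omega\equiv\bar\omega$, the threshold in Theorem~\ref{thm:lower} is $\frac1{20}\sqrt{\ell_g\bar\omega/(\mu\epsilon)}-1$. So the uniform bound $\ell_g\Delta/(\mu T^2)$ in \eqref{eq:worst} has the optimal order, already for one constraint. The general statement is as follows.

\begin{theorem}[Optimal Complexity]\label{thm:optimal}
Let $\kappa\ge2$. Let $N(\epsilon)$ be the least number of queries with which some deterministic method returns, on every instance of $\mathcal{P}(\omega,R)$, a point with $\cR(x)\le\epsilon$ and $h(x)\le\epsilon$. For all $\epsilon$ below a positive threshold depending on the class,
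\[
\frac1{700}\Big(\sqrt K\log\frac1\epsilon+J_\omega(\epsilon)\Big)\le N(\epsilon)\le20\Big(\sqrt K\log\frac1\epsilon+J_\omega(\epsilon)\Big).
\]
The upper bound is achieved by the iterates of Algorithm~\ref{alg:min} for \eqref{eq:min} and of Algorithm~\ref{alg:vi} for \eqref{eq:vi}, started at $x^0=0$.
\end{theorem}
\begin{proof}
On the class we have $D\le R$ by \eqref{eq:D}, $\Delta\le\bar\omega$ and $J_{\omega_*}\le J_\omega$. By Theorems~\ref{thm:min} and~\ref{thm:vi}, $T=6\sqrt K\log(1/\epsilon)+6J_\omega(\epsilon)+\mathcal{O}(1)$ iterations suffice as $\epsilon\to0$. They use at most $3(T+1)$ queries, which proves the upper bound. The lower bound combines two estimates.

\emph{(a) For small $\epsilon$, $N(\epsilon)\ge J_\omega(\epsilon)/40-\log(1/\epsilon)$.} If $\omega(s)/s\to\infty$ as $s\downarrow0$, put $\tau=1$. Otherwise $\omega(s)/s$ is bounded, and we put $\tau=\max\{1,11/\omega(1)\}$. In both cases $\omega(\tau\epsilon)\ge11\epsilon$ for small $\epsilon$, and $J_\omega(\epsilon)-J_\omega(\tau\epsilon)=\mathcal{O}(1)$. Theorem~\ref{thm:lower}, applied with $\tau\epsilon$, gives $N(\epsilon)\ge J_\omega(\epsilon)/40-\log_4(1/\epsilon)-\mathcal{O}(1)$. This implies (a), since $\log4>1$.

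\emph{(b) For small $\epsilon$, $N(\epsilon)\ge\frac1{15}\sqrt K\log(1/\epsilon)$.} This is the classical unconstrained bound, and we include a proof in our normalization. Use the single constraint $g_1\equiv-1$, so that $\omega_*=0$.

For \eqref{eq:min}, take $r_j\equiv r=(\sqrt\kappa-1)/2$ and $f=\frac\mu2\cL_k$. As in Lemma~\ref{lem:chain}, this is a chain with minimizer $u$. The function $f$ is $\mu$-strongly convex, and it is smooth with constant $\mu(1+4r(1+r))=\ell_f$. We have $\|\nabla f(0)\|/\mu+\|u\|\le((1+r)\sqrt r+1)\sqrt{M_0}$, and we choose $M_0$ to make the right-hand side equal to $R$. If $x_k=0$, then \eqref{eq:Lk} gives $\cR(x)\ge\mu M_0q^{2k}$, where $q=r/(1+r)$ and $\log(1/q)\le1/r\le7/\sqrt K$.

For \eqref{eq:vi}, let $\sigma=(\ell_F-\mu)/3$, and let $q\in(0,1)$ solve $1/q-q=\mu/\sigma$. For a constant $a>0$ define
\[
F(x)=\mu x+\sigma\sum_{j=1}^k(x_{j+1}-x_{j-1})\,b_j,\qquad\text{where }x_0:=a,\quad x_{k+1}:=qx_k .
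\]
This is a chain. The linear part of $F$ is $\mu I+\sigma qb_kb_k^\top$ plus a skew-symmetric matrix of norm at most $2\sigma$, so Assumption~\ref{ass:vi} holds. The zero of $F$ is $x^*=a\sum_jq^jb_j$. Choose $a$ so that $a\big(\sigma/\mu+(1-q^2)^{-1/2}\big)=R$; then the instance is in the class. If $x_k=0$, then $\cR(x)\ge\frac\mu2\|x-x^*\|^2\ge\frac\mu2a^2q^{2k}$, where $\log(1/q)\le\mu/(2\sigma)\le3/\sqrt K$.

In both cases, Lemma~\ref{lem:resist} with $k=N(\epsilon)+1$ gives $\epsilon\ge c_0e^{-14k/\sqrt K}$, with $c_0>0$ independent of $k$ and $\epsilon$. This proves (b).

By (a) and (b), $\sqrt K\log(1/\epsilon)+J_\omega(\epsilon)\le40N(\epsilon)+41\sqrt K\log(1/\epsilon)\le655N(\epsilon)$.
\end{proof}

\section{Conclusions}\label{sec:con}

Under the assumptions of \cite[Theorem 3.1]{ZCMY25}, an accelerated CGM that knows only $\mu$ improves the bound on the objective residual from $\mathcal{O}(1/T)$ to a linear rate, and the bound on the violation from $\mathcal{O}(\log T/T)$ to $o(1/T^2)$. The cost of the constraints is the integral \eqref{eq:J}, and this cost is unavoidable for every sensitivity bound $\omega$. The same holds for Lipschitz, strongly monotone VIs.

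Our results concern a modified method, not the original CGM iteration. They do not cover the relaxed Lipschitz condition with $B>0$ or the merely monotone case, both of which are treated in \cite{ZCMY25}. The lower bounds are for deterministic methods in unrestricted dimension, and they use the measure $\cR$ rather than the smaller Minty gap. The QPs are assumed to be solved exactly.

\appendix
\section{Related methods and origin of the techniques}\label{app}

\paragraph{Minimization.}
Accelerating a step in which several functions are linearized at one point goes back to Nesterov \cite[Section 2.3]{N18}, whose linearly convergent constrained scheme needs strongly convex constraints. The closest work to ours is that of Zhang and Lan \cite{ZL22}. The form of our QP step and the order of the rate in Theorem~\ref{thm:min}(iv) are due to them. Their adaptive version also needs only $\mu$, but it uses a guess-and-check scheme and a bounded domain. The restarted bundle-level method of Lin and Zhang \cite{LZ26} does not even need $\mu$, and it allows quadratic growth and piecewise smoothness. Both papers assume that a multiplier exists. Momentum variants of CGM were introduced in \cite{MJ25}. Lower bounds that count matrix-vector products with the constraint matrix, such as \cite{OX21}, concern a different cost model from ours.

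\paragraph{Variational inequalities.}
Wu, Luo and Ouyang \cite{WLO26} linearize the constraints at an averaged point while taking operator steps on a second sequence, as Algorithm~\ref{alg:vi} does. They treat monotone VIs on a compact set under Slater's condition and obtain sublinear rates. Our correction step is Tseng's \cite{T00}, applied to the monotone operator $F-\mu I$.

\paragraph{Step sizes and lower bounds.}
Choosing step sizes from accumulated squared gradients or squared movements is the idea of AdaGrad \cite{DHS11} and of its constrained versions \cite{ENV21}. It inspired our rule for $\theta_t$. Quadratic chains and resisting oracles are classical \cite{NY83,N18}, and \cite{ZL22} proves a lower bound in terms of the size of a multiplier, which corresponds to a function $\omega$ that is linear near $0$. To our knowledge, the following are new: the potential $H_t^2/E_t$ with its damped update, the linear objective rate with an exponent independent of the constraints, the chain with nested constraints and variable rates, and the characterization of the complexity by $J_\omega$.

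\end{document}
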